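# A short proof of the Lipschitz continuity of a restricted generalized $f$-projection on prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Al-Tane, Lee and Bounkhel stated a Lipschitz theorem for a restriction $P^\pi_{f,S}$ of the generalized $f$-projection in smooth 2-uniformly convex Banach spaces. We give a short, self-contained proof. It shows that, in such a space, $P^\pi_{f,S}$ is single-valued and Lipschitz on its whole domain whenever $f$ is convex and $S$ is $r$-uniformly prox-regular with $r>\frac12$. The original conditions that $r>2$, that $f$ be bounded below with a sufficiently small Lipschitz constant for its gradient, and that the data be bounded are not needed. An example on the real line shows that neither the threshold $\frac12$ nor our Lipschitz constant can be improved in general.

**Keywords:** generalized $f$-projection; uniformly prox-regular set; $V$-proximal normal cone; duality mapping; 2-uniformly convex Banach space

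**Mathematics Subject Classification:** 49J52, 49J53, 46B20

## 1. Introduction

The generalized projection $\pi_S$ of Alber [2] replaces the squared distance by a functional $V$ built from the duality pairing. Wu and Huang [13] added a convex term $f$ to $V$, which gave the generalized $f$-projection $\pi_S^f$. For nonconvex sets, the associated normal cone and subdifferential come from Bounkhel and Al-Yusof [4], and the associated prox-regularity from Bounkhel and Bachar [5].

Recently, Al-Tane, Lee and Bounkhel [1] introduced an operator $P^\pi_{f,S}$, defined by a first-order condition for $\pi_S^f$. Their principal result [1, Theorem 4.9], restated as Corollary 3.3 below, asserts its Lipschitz continuity on certain bounded sets. It assumes a smooth 2-uniformly convex space, an $r$-uniformly prox-regular set with $r>2$, and a convex $C^{1,1}$ function that is bounded below and satisfies a smallness condition.

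Their argument passes to $\pi_S^f$ at auxiliary points, differentiates the objective, bounds the projections a priori, applies a quoted estimate for the duality mapping $J$, and absorbs a gradient term. Its first step does not hold as written (Remark 3.5). We instead add two copies of one inequality read off from the definitions. The terms in $f$ cancel, so only the estimate for $J$ remains, and we prove that estimate in a few lines.

Both ingredients have a history. Adding two normal inequalities is the classical hypomonotonicity argument. See Poliquin, Rockafellar and Thibault [9] for Hilbert spaces, Bernard, Thibault and Zlateva [3] for uniformly convex spaces, and Laude, Ochs and Cremers [8] for Bregman distances in finite dimensions. The closest abstract counterpart we know is the resolvent inequality of Huang, Peng and Tang [7, Lemma 3.15].

The estimate for $J$ is also known [7, Theorem 3.4]; see Prüss [10] for general uniformly convex spaces. In [7] it is deduced from a quoted lower bound for $V$. Such bounds follow from the inequalities of Xu and Roach [14], which Sprung [11] reproved more simply by convex duality. For the quadratic case, neither tool is needed. It suffices to insert the modulus of convexity into Browder's expansion of $\langle J(x)-J(y),x-y\rangle$, the identity used for strict convexity by Strawther and Gudder [12]. Our contribution is the resulting direct proof and the sharp form of the theorem that it gives.

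Section 2 fixes the definitions. Section 3 contains the proof, the deduction of [1, Theorem 4.9], and an example showing sharpness.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space that is smooth and 2-uniformly convex. The latter means that, for some $c>0$,
$$\tfrac12\|u+w\|\le 1-c\|u-w\|^2\qquad\text{whenever }\|u\|=\|w\|=1. \tag{2.1}$$
Let $J(x)$ be the unique element of $X^*$ with $\langle J(x),x\rangle=\|x\|^2=\|J(x)\|^2$. Then $J$ is positively homogeneous, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. Put
$$V(x^*;x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
Expanding this definition gives, for $x,y\in X$ and $z^*\in X^*$,
$$V(J(x)+z^*;y)-V(J(x)+z^*;x)=V(J(x);y)-2\langle z^*,y-x\rangle, \tag{2.2}$$
$$V(J(x);y)+V(J(y);x)=2\langle J(x)-J(y),x-y\rangle. \tag{2.3}$$

Let $S\subset X$ be nonempty and closed, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper. We write $\pi_S(x^*)$ and $\pi_S^f(x^*)$ for the sets of minimizers over $S$ of $V(x^*;\cdot)$ and $V(x^*;\cdot)+f$, respectively. The infimum of the second function over $S$ is denoted by $d^V_{S,f}(x^*)$. The next three definitions are those used in [1].

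**Definition 2.1.** *The cone $N^\pi(S;x)$, for $x\in S$, consists of all $z^*$ such that $x\in\pi_S(J(x)+tz^*)$ for some $t>0$. The set $S$ is $r$-uniformly prox-regular if $x\in\pi_S(J(x)+rz^*)$ whenever $x\in S$, $z^*\in N^\pi(S;x)$ and $\|z^*\|<1$.*

**Definition 2.2.** *We write $v^*\in\partial^\pi f(x)$ if $f(x)$ is finite and there is $\sigma>0$ such that*
$$\langle v^*,x'-x\rangle\le f(x')-f(x)+\sigma V(J(x);x')\qquad\text{for all }x'\text{ near }x.$$

**Definition 2.3.** *We write $x\in P^\pi_{f,S}(x^*)$ if $x\in S$ and*
$$2[x^*-J(x)]=z^*+v^*\quad\text{for some } z^*\in N^\pi(S;x)\text{ with }\|z^*\|<1\text{ and some } v^*\in\partial^\pi f(x).$$
*The domain of $P^\pi_{f,S}$ is the set of those $x^*$ for which such an $x$ exists.*

Since $S$ need not be convex, we specify the convexity required of $f$. We call $f$ *convex on $S$* if, for all $x,y\in S$ at which $f$ is finite,
$$f(x+t(y-x))\le f(x)+t[f(y)-f(x)]+o(t)\qquad(t\downarrow0). \tag{2.4}$$
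This holds if $f$ is convex on $X$, or on any convex set containing $S$. It also holds if $f$ is differentiable at the points of $S$ and $\langle\nabla f(x),y-x\rangle\le f(y)-f(x)$ for $x,y\in S$. Thus either reading of the convexity hypothesis in [1] is covered.

## 3. Lipschitz continuity of $P^\pi_{f,S}$

We begin with the estimate for $J$.

**Lemma 3.1.** *With $R=4c/(1+4c)$, we have $V(J(x);y)\ge R\|x-y\|^2$ for all $x,y\in X$. Consequently,*
$$\langle J(x)-J(y),x-y\rangle\ge R\|x-y\|^2,\qquad\forall x,y\in X. \tag{3.1}$$

*Proof.* Write $x=au$ and $y=bw$, with $a,b\ge0$ and $\|u\|=\|w\|=1$. By (2.1),
$$1+\langle J(u),w\rangle=\langle J(u),u+w\rangle\le\|u+w\|\le2-2c\|u-w\|^2 .$$
Hence
$$V(J(x);y)=(a-b)^2+2ab\,[1-\langle J(u),w\rangle]\ge(a-b)^2+4c\,ab\,\|u-w\|^2 .$$
The triangle inequality gives $\|x-y\|\le|a-b|+\min\{a,b\}\|u-w\|$. Since $\min\{a,b\}\le\sqrt{ab}$, the Cauchy–Schwarz inequality in $\mathbb R^2$ yields
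$$\|x-y\|^2\le\Big(1+\frac1{4c}\Big)\Big[(a-b)^2+4c\,ab\,\|u-w\|^2\Big]\le\frac1R\,V(J(x);y).$$
Now (3.1) follows from (2.3). □

**Theorem 3.2.** *Let $X$ be smooth and 2-uniformly convex, let $S$ be $r$-uniformly prox-regular with $r>\frac12$, and let $f$ be convex on $S$. Let $R>0$ be any constant satisfying (3.1), for instance $R=4c/(1+4c)$. If $x_i\in P^\pi_{f,S}(x_i^*)$ for $i=1,2$, then*
$$\|x_1-x_2\|\le\frac{2r}{(2r-1)R}\,\|x_1^*-x_2^*\|. \tag{3.2}$$
*In particular, $P^\pi_{f,S}$ is single-valued and Lipschitz on its whole domain.*

*Proof.* Let $x\in P^\pi_{f,S}(x^*)$, write $2[x^*-J(x)]=z^*+v^*$ as in Definition 2.3, and take $y\in S$ with $f(y)$ finite. Since $x\in\pi_S(J(x)+rz^*)$, identity (2.2) gives
$$\langle z^*,y-x\rangle\le\frac1{2r}V(J(x);y).$$
Next, take $x'=x+t(y-x)$ in Definition 2.2. By smoothness, $V(J(x);x')=\|x'\|^2-\|x\|^2-2t\langle J(x),y-x\rangle=o(t)$. Using (2.4), dividing by $t$ and letting $t\downarrow0$, we get
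$$\langle v^*,y-x\rangle\le f(y)-f(x).$$
The sum of these two inequalities is
$$2\langle x^*-J(x),y-x\rangle\le f(y)-f(x)+\frac1{2r}V(J(x);y). \tag{3.3}$$

Put $D=\langle J(x_1)-J(x_2),x_1-x_2\rangle$. Apply (3.3) to $(x^*,x,y)=(x_1^*,x_1,x_2)$ and to $(x_2^*,x_2,x_1)$, and add. The values of $f$ cancel, and (2.3) leaves
$$2D-2\langle x_1^*-x_2^*,x_1-x_2\rangle\le\frac Dr .$$
Therefore, by (3.1),
$$\Big(1-\frac1{2r}\Big)R\,\|x_1-x_2\|^2\le\Big(1-\frac1{2r}\Big)D\le\|x_1^*-x_2^*\|\,\|x_1-x_2\|,$$
which proves (3.2). Taking $x_1^*=x_2^*$ gives single-valuedness. □

The theorem of [1] is a special case. Following that paper, set
$$\mathbb A^*_{r,\alpha}=\{x^*\in X^*:\|x^*\|\le\alpha,\ d^V_{S,f}(x^*)<r\},$$
and let $R_T>0$ be a constant for which the inequality in (3.1) holds when $\|x\|,\|y\|\le T$.

**Corollary 3.3** ([1, Theorem 4.9])**.** *Let $X$ be smooth and 2-uniformly convex, let $S$ be $r$-uniformly prox-regular, and let $\alpha>0$. On $S$, let $f$ be convex, bounded below by $\beta$, and continuously differentiable with $L$-Lipschitz gradient. Put $T=\alpha+\sqrt{r-\beta}$, and suppose that $r>2$ and $L<2(r-2)R_T$. Then $P^\pi_{f,S}$ is Lipschitz on $\mathbb A^*_{r,\alpha}\cap\operatorname{dom}P^\pi_{f,S}$, with constant*
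$$\frac{2r}{(2r-1)R_T}<\frac{2r}{2(r-2)R_T-L}.$$

*Proof.* Both sides of (3.1) are positively homogeneous of degree two in $(x,y)$, so (3.1) holds on all of $X$ with $R=R_T$. Apply Theorem 3.2. The displayed inequality holds because $2r-1>2(r-2)$ and $L\ge0$. □

The larger of these two constants is the one given in [1].

**Remark 3.4.** Under the assumptions of Theorem 3.2, $P^\pi_{f,S}$ agrees with $\pi_S^f$ on $\operatorname{dom}P^\pi_{f,S}$. Indeed, let $x\in P^\pi_{f,S}(x^*)$ and $y\in S\setminus\{x\}$. By (2.2), (3.3) and Lemma 3.1,
$$[V(x^*;y)+f(y)]-[V(x^*;x)+f(x)]\ge\Big(1-\frac1{2r}\Big)V(J(x);y)>0 .$$

**Remark 3.5.** The proof in [1] begins by claiming that $x\in P^\pi_{f,S}(x^*)$ implies $x\in\pi_S^f\big(J(x)+r[x^*-J(x)]\big)$. This can fail. Take $X=S=\mathbb R$, $f(x)=x^2/2$, $r=3$, $\alpha=2$, $\beta=0$ and $L=R_T=1$. The hypotheses of Corollary 3.3 hold, $\frac32\in\mathbb A^*_{3,2}$, and $1\in P^\pi_{f,S}(\frac32)$. However, $\pi_S^f(\frac52)=\{\frac53\}$. Our proof does not use this claim.

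Finally, we show that Theorem 3.2 is sharp.

**Example 3.6.** *Let $X=\mathbb R$, so that (3.1) holds with $R=1$. Let $f=0$ and $S=\{-r,r\}$ with $r>0$. Then $S$ is $r$-uniformly prox-regular. If $r>\frac12$, the best Lipschitz constant of $P^\pi_{f,S}$ is $2r/(2r-1)$. If $r\le\frac12$, no estimate $|x_1-x_2|\le\lambda|x_1^*-x_2^*|$ holds for all $x_i\in P^\pi_{f,S}(x_i^*)$.*

*Proof.* For $x\in S$ and $|z|<1$, the number $x+rz$ has the sign of $x$, so $x$ is its nearest point in $S$. This gives prox-regularity and $N^\pi(S;x)=\mathbb R$. Since $\partial^\pi f(x)=\{0\}$,
$$P^\pi_{f,S}(s)=\{x\in S:|s-x|<\tfrac12\}.$$
If $r<\frac12$, then $P^\pi_{f,S}(0)$ has two points. If $r\ge\frac12$, put $s=r-\frac12+\varepsilon$ with $0<\varepsilon<1$. Then $\pm r\in P^\pi_{f,S}(\pm s)$, and the corresponding difference quotient is $r/s$. As $\varepsilon\downarrow0$, it tends to $2r/(2r-1)$ if $r>\frac12$, and to $+\infty$ if $r=\frac12$. □

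## 4. Conclusions

In a smooth 2-uniformly convex space, the Lipschitz continuity of $P^\pi_{f,S}$ for convex $f$ and $r$-uniformly prox-regular $S$ with $r>\frac12$ follows from symmetrizing (3.3). Convexity makes $f$ drop out, and the nonconvexity of $S$ costs the factor $1-\frac1{2r}$. The geometry of the space enters the Lipschitz constant only through Lemma 3.1. As in [1], the result concerns the points where $P^\pi_{f,S}$ is nonempty and makes no assertion about the size of that set.
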